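# Attaining the oracle risk in the sparse Rasch model with bounded parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

The Rasch model assigns an ability to each of $r$ individuals and a difficulty to each of $t$ items. When each response is observed with probability $p$, consistent estimation of all parameters requires many responses for every individual and every item. We drop this requirement and study fixed parameters in a known bounded interval. The benchmark is an oracle that knows the abilities and the difficulties but not their labels.

When the expected degrees $tp$ and $rp$ are bounded, we determine the asymptotic mean squared error of the oracle for every configuration of the parameters. In the same regime we construct an estimator that needs no prior, runs in almost linear time, and exceeds the oracle risk by at most $Ce^{-cJ}$. Here $J$ is the smaller of the typical maximum degrees of the individuals and of the items. The order of the exponent cannot be improved. For arbitrary $r$, $t$ and $p$, the excess risk can be made to vanish uniformly if and only if $J\to\infty$. The main tool is a bound on the sum of all posterior covariances, which leads to geometric convergence of belief propagation uniformly over all parameter distributions on the interval.

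## 1 Introduction

In online learning and assessment, an individual often answers a small part of a large item bank. The Rasch model (Rasch, 1960) describes the responses by
$$
\mathbb P(\text{individual } i \text{ answers item } j \text{ correctly})=\mu(\alpha_i-\beta_j),\qquad \mu(x)=\frac{e^x}{1+e^x}, \tag{1}
$$
with abilities $\alpha_1,\dots,\alpha_r$ and difficulties $\beta_1,\dots,\beta_t$.

Haberman (1977) developed the asymptotic theory of the maximum likelihood estimator (MLE) for complete data, and Chen et al. (2023) allowed missing responses. Peng et al. (2025) proposed the Erdős–Rényi design, which observes each response with probability $p$. For bounded parameters and $r\asymp t$, they proved uniform consistency of the MLE once $p$ exceeds a multiple of $\log r/r$. Yang and Ma (2024) estimated the difficulties at the minimax rate with few responses per individual, provided that each item receives many. Han et al. (2026) and Yang and Ma (2026) give entrywise bounds on general comparison graphs.

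Consistency is out of reach when $tp$ and $rp$ stay bounded. Each parameter then enters only a few responses, and the MLE typically does not exist. Abilities must still be reported, so one needs to know the best attainable accuracy and how to attain it. This question is tied to two issues raised by Peng et al. (2025): how estimation depends on the configuration of the parameters, and what happens when $r/t$ is unbounded.

We use the benchmark of compound decision theory (Robbins, 1951; Hannan and Robbins, 1955). For each fixed parameter vector, the *oracle risk* is the smallest mean squared error of an estimator that treats the labels symmetrically. This estimator may be chosen with knowledge of the vector. The competitors include all penalised likelihood and Bayes estimators with symmetric penalties or priors, however they are tuned.

This study makes three contributions, all for parameters in a known bounded interval. First, for bounded expected degrees, we show that the minimax excess over the oracle risk decays exponentially in $J$, the smaller of the two typical maximum degrees. An almost linear time estimator attains this order of exponent. Second, with no restriction on $(r,t,p)$, we show that the oracle risk is uniformly attainable exactly when $J\to\infty$. Thus the *largest* degrees decide whether optimal estimation is possible, whereas the *smallest* degrees limit uniform consistency. Finally, for bounded expected degrees, we give the asymptotic oracle risk as a function of the two empirical distributions of the parameters. We also give intervals with asymptotically valid average coverage.

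The closest statistical work is on empirical Bayes estimation in linear two-way models (Brown et al., 2018; Cheng et al., 2025), where the oracle is restricted to a class of shrinkage rules. Greenshtein and Ritov (2009) studied the unrestricted symmetric oracle when each observation involves one parameter. In the Rasch model each response involves two, and the oracle uses the whole sampling graph.

We approximate the oracle by belief propagation (Pearl, 1988), which Cantwell and Moore (2022) applied to ranking. Its optimality rests on a property called boundary irrelevance (Abbe et al., 2021). For two symmetric communities, the corresponding theory is due to Mossel et al. (2016), Abbe et al. (2021) and Yu and Polyanskiy (2022). The property can fail with four or more states (Gu and Polyanskiy, 2023). We need it at a uniform rate over all distributions on an interval, because an empirical distribution is discrete and may have any shape.

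The proofs adapt several earlier ideas. Krzakala et al. (2010) and Chatterjee (2015) used the FKG inequality to exclude a spin glass phase in the random field Ising model. We also use the covariance comparison of Newman (1980) and a finite-size criterion in the spirit of Simon (1980). Estimating a distribution of true scores from binomial data goes back to Lord (1965); see also Tian et al. (2017). Recovering parameters from the distribution of expected scores parallels Chatterjee et al. (2011). The lower bound uses moment matching, as in Lepski et al. (1999).

Section 2 defines the estimator and states the results. Section 3 discusses their limits. All proofs are in Section 4.

*Notations.* Write $[r]=\{1,\dots,r\}$, $n=\min\{r,t\}$, $a=tp$ and $b=rp$. For a distribution $\nu$, write $\nu(f)=\int f\,d\nu$, let $\bar\nu$ be its mean, and let $f_\#\nu$ be its image under $f$. The Wasserstein distance is $W_1$, and relative entropy is $\mathrm{KL}$. The positive constants $C,c$ may change from line to line. Unless stated otherwise, they depend only on the constants $\kappa$ and $d$ in Conditions 1 and 2 below.

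## 2 Main results

The vertices $1,\dots,r$ are the individuals, and $r+1,\dots,r+t$ are the items. In the sampling graph $X$, each individual is joined to each item independently with known probability $p\in(0,1]$. Given $X$, the responses on its edges are independent and follow (1). The data $\mathcal D$ consist of $X$ and these responses. Put $\theta=(\alpha_1,\dots,\alpha_r,\beta_1,\dots,\beta_t)$.

**Condition 1.** For a known $\kappa>0$, the parameter lies in
$$\Theta_\kappa=\Big\{\theta\in[-\kappa,\kappa]^{r+t}:\ \sum_j\beta_j=0\Big\}.$$

**Condition 2.** The expected degrees satisfy $\max\{a,b\}\le d$ for a constant $d\ge1$.

Both constants may be arbitrarily large. Condition 1 is assumed throughout, and Condition 2 only where stated. Neither restricts $r/t$ or bounds $p$ from below.

Set $\lambda_v=1/r$ for individuals and $\lambda_v=1/t$ for items. The risk of an estimator $\tilde\theta$ is
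$$R(\tilde\theta,\theta)=\sum_v\lambda_v\,\mathbb E_\theta(\tilde\theta_v-\theta_v)^2 .$$
An estimator is *equivariant* if relabelling the individuals and the items relabels its output in the same way. The oracle risk and the minimax regret are
$$
R^*(\theta)=\inf_{\tilde\theta\text{ equivariant}}R(\tilde\theta,\theta),\qquad
\mathcal R(r,t,p)=\inf_{\tilde\theta}\sup_{\theta\in\Theta_\kappa}\{R(\tilde\theta,\theta)-R^*(\theta)\},
$$
where the second infimum is over all estimators.

Let $\vartheta$ be a uniformly random rearrangement of $\theta$ within each side. Let $Q$ be the joint law of $\vartheta$ and data generated from $\vartheta$. The *oracle posterior* $\Pi_v$ is the law of $\vartheta_v$ given $\mathcal D$. Its mean defines an equivariant estimator, and the risk of any equivariant estimator is constant over rearrangements. Hence $R^*(\theta)$ is the Bayes risk under $Q$, and
$$
R(\tilde\theta,\theta)-R^*(\theta)=\sum_v\lambda_v\,\mathbb E_Q(\tilde\theta_v-\bar\Pi_v)^2\quad\text{for equivariant }\tilde\theta. \tag{2}
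$$

Let $q_{1,j}=\mathbb P\{\mathrm{Bin}(t,p)\ge j\}$ and $q_{2,j}=\mathbb P\{\mathrm{Bin}(r,p)\ge j\}$, and define
$$
J=\max\{j\ge0:\ rq_{1,j}\ge1/2\ \text{ and }\ tq_{2,j}\ge1/2\}.
$$
The two products are the expected numbers of individuals and of items with at least $j$ responses.

### 2.1 The estimator

Let $d_v$ be the degree of $v$ and $y_v$ the number of correct responses on its edges. If $J<2$, put $\hat\theta=0$. Otherwise set $m=\lfloor J/2\rfloor$ and $k=\lceil c_0J\rceil$, where $c_0=c_0(\kappa,d)$ is a sufficiently small constant.

**Step 1: distributions of expected scores.** For $1\le j\le m$, compute
$$
\hat\tau_{1,j}=\frac1{rq_{1,j}}\sum_{v\le r:\,d_v\ge j}\frac{\binom{y_v}{j}}{\binom{d_v}{j}},\qquad
\hat\tau_{2,j}=\frac1{tq_{2,j}}\sum_{v>r:\,d_v\ge j}\frac{\binom{y_v}{j}}{\binom{d_v}{j}}.
$$
Take a grid of $\lceil e^m\rceil+1$ equally spaced points spanning $I=[\mu(-2\kappa),\mu(2\kappa)]$. For $s=1,2$, let $\hat A_s$ minimise $\max_{j\le m}|\int x^j\,dA-\hat\tau_{s,j}|$ over distributions $A$ on the grid. This is a linear programme.

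**Step 2: distributions of parameters.** Let $(\hat f_1,\hat f_2)$ minimise, to within $e^{-m}$, the convex function
$$
\mathcal L(f_1,f_2)=\iint\big\{\log(1+e^{f_1(x)-f_2(y)})-xf_1(x)+yf_2(y)\big\}\,\hat A_1(dx)\hat A_2(dy)
$$
over functions from the grid to $[-3\kappa,3\kappa]$. With $\hat c=\hat A_2(\hat f_2)$, put
$$\hat F=(\hat f_1-\hat c)_\#\hat A_1,\qquad \hat G=(\hat f_2-\hat c)_\#\hat A_2 .$$

**Step 3: belief propagation.** For an edge $uv$, let $\psi_{uv}(x,z)$ be the probability of its observed response when $\theta_u=x$ and $\theta_v=z$. Given distributions $(F,G)$, set $\pi_v=F$ for individuals and $\pi_v=G$ for items. Start from $h^0_{u\to v}=1$ and define
$$
h^{l+1}_{u\to v}(z)=\frac{\int\psi_{uv}(x,z)\prod_{w\sim u,\,w\ne v}h^l_{w\to u}(x)\,\pi_u(dx)}{\int\prod_{w\sim u,\,w\ne v}h^l_{w\to u}(x)\,\pi_u(dx)},\qquad
\nu_v^k(dx)\propto\pi_v(dx)\prod_{u\sim v}h^k_{u\to v}(x). \tag{3}
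$$
Let $\hat\nu_v$ be the output of (3) for $(\hat F,\hat G)$, and let $\hat\theta_v$ be its mean.

With fixed rules for choosing the minimisers, $\hat\theta$ is equivariant.

### 2.2 Optimality of the estimator

**Theorem 1 (Minimax regret).** *Assume Condition 1.*

*(i) For all $r,t,p$, we have $\mathcal R(r,t,p)\ge ce^{-CJ}$, with constants depending only on $\kappa$.*

*(ii) Under Condition 2,*
$$\sup_{\theta\in\Theta_\kappa}\{R(\hat\theta,\theta)-R^*(\theta)\}\le Ce^{-cJ},$$
*and $\hat\theta$ can be computed in an expected $(r+t)\,n^{o(1)}$ arithmetic operations as $n\to\infty$.*

**Remark 1.** Suppose that $1/d\le a,b\le d$. Then $\log q_{s,j}=-j\log j+O(j)$ for $1\le j\le n$, so $J\sim\log r/\log\log r$ and
$$\mathcal R(r,t,p)=\exp\{-\Theta(\log r/\log\log r)\}.$$
The regret vanishes faster than every power of $1/\log r$ and more slowly than every power of $1/r$. The individuals and items with unusually many responses calibrate the scale for all the others.

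**Theorem 2 (Necessary and sufficient condition).** *Assume Condition 1. Along any sequence of triples $(r,t,p)$, we have $\mathcal R(r,t,p)\to0$ if and only if $J\to\infty$.*

**Remark 2.** For $r=t$, the condition reads $p\ge r^{-1-o(1)}$. The sampling graph need not be connected or have a giant component. When both expected degrees diverge, the conclusion is consistency in mean square, and the entrywise bound of Peng et al. (2025) is more precise in their regime.

### 2.3 Exact risk and interval estimation

Consider a branching tree $T$ with root $o$. An individual has $\mathrm{Poisson}(a)$ items as children, and an item has $\mathrm{Poisson}(b)$ individuals as children. Give the vertices independent parameters, with law $F$ for individuals and $G$ for items, and generate responses by (1).

Let $\mathcal Y_k$ be the information in the tree and its responses up to generation $k$. Let $\nu_k$ be the law of $\theta_o$ given $\mathcal Y_k$. Let $\omega_k$ be its law given $\mathcal Y_k$ and the parameters in generation $k$. Write $\mathbb E_*$ for the sum of the expectations over the two types of root, and set
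$$M_k=\mathbb E_*(\theta_o-\bar\nu_k)^2,\qquad M(a,b,F,G)=\lim_{k\to\infty}M_k .$$

**Proposition 1 (Uniform boundary irrelevance).** *There is $\rho=\rho(\kappa,d)<1$ such that, for all $a,b\in[0,d]$, all distributions $F,G$ on $[-\kappa,\kappa]$ and all $k\ge1$,*
$$\mathbb E_*(\bar\omega_k-\bar\nu_k)^2+\mathbb E_*W_1(\omega_k,\nu_k)\le C\rho^k,\qquad 0\le M_k-M(a,b,F,G)\le C\rho^k .$$

Let $F_\theta$ and $G_\theta$ be the empirical distributions of the abilities and the difficulties. For $\gamma\in(0,1)$, let $\hat I_v$ be the interval between the $\gamma/2$ and $1-\gamma/2$ quantiles of $\hat\nu_v$, extended by $J^{-1/2}$ at each end.

**Theorem 3 (Exact risk and coverage).** *Under Conditions 1 and 2, for every $\theta\in\Theta_\kappa$,*
$$|R^*(\theta)-M(a,b,F_\theta,G_\theta)|\le Cn^{-c}. \tag{4}$$
*If also $J\ge2$, then*
$$\sum_v\lambda_v\,\mathbb E_\theta W_1(\hat\nu_v,\Pi_v)\le \frac CJ,\qquad
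\frac1r\sum_{i=1}^r\mathbb P_\theta(\alpha_i\in\hat I_i)\ge1-\gamma-\frac C{\sqrt J}, \tag{5}$$
*and the same coverage bound holds for the items.*

**Remark 3.** Under Conditions 1 and 2 with $J\to\infty$, the risk of $\hat\theta$ is $M(a,b,F_\theta,G_\theta)+o(1)$ uniformly in $\theta$. No equivariant estimator has asymptotically smaller risk at any sequence of configurations. The first bound in (5) extends this optimality to other decisions. For a loss that is 1-Lipschitz in the parameter, an action that is optimal under $\hat\nu_v$ loses at most $2W_1(\hat\nu_v,\Pi_v)$ in oracle posterior risk.

## 3 Discussion

For bounded parameters, the Erdős–Rényi design permits asymptotically optimal estimation far below its connectivity threshold. Its unequal degrees are useful here, since the few large degrees reveal the two parameter distributions.

Several questions remain. First, we have kept the bounded parameter range of Peng et al. (2025), and our guarantees concern averages over individuals and items. Second, the upper and lower bounds in Theorem 1 have different constants in the exponent. The rate $\rho$ comes from a compactness argument and is not explicit. Third, we do not determine the order of the regret when an expected degree diverges. Finally, $J$ grows slowly, and we have not studied the finite-sample performance of the estimator.

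## 4 Appendix

### 4.1 Preliminaries

Let $B_k(v)$ be the subgraph of $X$ on the vertices within distance $k$ of $v$. When it is a tree, $\nu_v^k$ in (3) is the posterior of $\theta_v$ given the responses in $B_k(v)$, under independent priors $\pi_u$.

**Lemma 1.** *Under Condition 2, for every vertex $o$, $k\ge0$ and $A\ge1$,*
$$\mathbb E|B_k(o)|^2\le C^{k+1},\qquad \mathbb E\sum_{v\in B_k(o)}A^{d_v}\le Ae^{dA}(k+1)d^k .$$
*The ball $B_k(o)$ can be coupled to equal the first $k$ generations of $T$, except with probability at most $C^{k+1}/n$.*

*Proof.* A breadth-first exploration is dominated by a branching process whose offspring means and variances are at most $d$. This gives the first bound.

The expected number of self-avoiding paths of length $l$ from $o$ is at most $d^l$. Given such a path, the degree of its endpoint is at most one plus a binomial variable with mean at most $d$. This gives the second bound.

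Suppose that a vertex is explored when $z$ vertices have been seen. It closes a cycle with probability at most $zp$. Its number of new neighbours is within $(z+d)p$ of the required Poisson law in total variation. Sum over the explored vertices, and use the first bound and $p\le d/n$. ∎

Put $N_j=\min\{rq_{1,j},tq_{2,j}\}$, so that $N_j\le n$. For $Z\sim\mathrm{Bin}(t,p)$,
$$(j+1)q_{1,j+1}\le\mathbb E[Z1\{Z\ge j+1\}]=a\,\mathbb P\{\mathrm{Bin}(t-1,p)\ge j\}\le aq_{1,j}.$$
Hence, if $a\le d$ and $J\ge2d$,
$$rq_{1,\lfloor J/2\rfloor}\ge\tfrac12\{J/(2d)\}^{J/2}. \tag{6}$$
The same holds for the items if $b\le d$. Under Condition 2, therefore, $N_{\lfloor J/2\rfloor}$ and $n$ grow faster than every exponential in $J$.

Set $\delta=\mu(-2\kappa)$. For either response, the edge likelihood $\psi=\psi_{uv}$ satisfies
$$
\delta\le\psi\le1,\qquad|\partial_x\log\psi|,\,|\partial_z\log\psi|\le1,\qquad 0\le\partial_x\partial_z\log\psi=\mu'(x-z)\le\tfrac14 \tag{7}
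$$
on $[-\kappa,\kappa]^2$.

We use the following form of the FKG inequality (Fortuin et al., 1971; Karlin and Rinott, 1980). Suppose that a probability measure on a cube has a smooth positive density with respect to a product measure, and that all mixed second derivatives of the log density are nonnegative. Then any two bounded, coordinatewise nondecreasing functions have nonnegative covariance.

**Lemma 2.** *On a finite bipartite graph with vertex set $V$, give the parameters independent priors on $[-\kappa,\kappa]$.*

*(i) The posterior satisfies the FKG inequality, also after some coordinates are fixed.*

*(ii) For nondecreasing $f$, the posterior mean of $f(\theta_o)$ given some coordinates is nondecreasing in those coordinates.*

*(iii) All posterior covariances of the parameters are nonnegative, and*
$$\sum_{u,v\in V}\mathbb E\,\mathrm{Cov}(\theta_u,\theta_v\mid\mathcal D)\le|V|\kappa^2. \tag{8}$$

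*Proof.* Part (i) follows from (7). Part (ii) is immediate if $\theta_o$ is fixed. Otherwise, the derivative with respect to a fixed coordinate $\theta_v$ is the conditional covariance of $f(\theta_o)$ with $\sum_{u\sim v}\partial_z\log\psi_{uv}(\theta_u,\theta_v)$. This sum is nondecreasing in the free coordinates, so (i) applies. In (iii), nonnegativity follows from (i). The left side of (8) equals $\mathbb E\,\mathrm{Var}(\sum_v\theta_v\mid\mathcal D)$, which is at most $\mathrm{Var}(\sum_v\theta_v)$. ∎

**Lemma 3.** *In Lemma 2, suppose that the graph is a tree $U$. Let the removal of an edge $uu'$ leave trees $U_1\ni o,u$ and $U_2\ni u',v$. Then, for all responses,*
$$\mathrm{Cov}_U(\theta_o,\theta_v)\le\frac1{4\delta^2}\,\mathrm{Cov}_{U_1}(\theta_o,\theta_u)\,\mathrm{Cov}_{U_2}(\theta_{u'},\theta_v),$$
*where each covariance is conditional on the responses in the indicated tree.*

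*Proof.* Let $\sigma_1$ be the posterior of $\theta_u$ in $U_1$, and $\sigma_2$ that of $\theta_{u'}$ in $U_2$. By Lemma 2(ii), the functions $g(x)=\mathbb E_{U_1}(\theta_o\mid\theta_u=x)$ and $h(z)=\mathbb E_{U_2}(\theta_v\mid\theta_{u'}=z)$ are nondecreasing.

In $U$, the pair $(\theta_u,\theta_{u'})$ has posterior $Z^{-1}\psi(x,z)\sigma_1(dx)\sigma_2(dz)$ with $Z\ge\delta$. Given this pair, $\theta_o$ and $\theta_v$ are independent with means $g$ and $h$. Using two independent copies of the pair, we obtain
$$
\mathrm{Cov}_U(\theta_o,\theta_v)=Z^{-2}\int_{x>x'}\int_{z>z'}\{g(x)-g(x')\}\{h(z)-h(z')\}\,\Psi\ d\sigma_2^{\otimes2}\,d\sigma_1^{\otimes2},
$$
where $\Psi=\psi(x,z)\psi(x',z')-\psi(x,z')\psi(x',z)$.

We have $\Psi=\psi(x,z)\psi(x',z')(1-e^{-w})$, where $w$ is the integral of $\partial_x\partial_z\log\psi$ over $[x',x]\times[z',z]$. Thus $\Psi\le(x-x')(z-z')/4$ by (7). Finally,
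$$\int_{x>x'}\{g(x)-g(x')\}(x-x')\,d\sigma_1^{\otimes2}=\mathrm{Cov}_{U_1}(\theta_o,\theta_u),$$
and likewise in $U_2$. ∎

### 4.2 Proof of Proposition 1

The bound (8) concerns finite graphs, and we can transfer it to $T$ only when boundary irrelevance is already known. We therefore increase the degrees continuously from zero and show that the property is never lost.

The points $(a,b,F,G)$ form a compact metric space $\mathcal K$, with the weak topology on $F$ and $G$. Write $|v|$ for the generation of $v$, and let $\mathcal W_k$ be generated by $\mathcal Y_\infty$ and $(\theta_v:|v|\ge k)$. By the Markov property, $\bar\omega_k=\mathbb E(\theta_o\mid\mathcal W_k)$.

Put $M'_k=\mathbb E_*(\theta_o-\bar\omega_k)^2$. The fields $\mathcal Y_l$ increase, the fields $\mathcal W_k$ decrease, and $\mathcal Y_l\subset\mathcal W_k$. Hence $M_l$ decreases to $M_\infty=M(a,b,F,G)$, the sequence $M'_k$ increases, and
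$$\mathbb E_*(\bar\omega_k-\bar\nu_l)^2=M_l-M'_k\ge0 .$$
Let $\Gamma_k=M_k-M'_k$. Call a point of $\mathcal K$ *regular* if $\Gamma_k\to0$ there.

For $k\le l\le\infty$, define
$$
\chi_{k,l}=\mathbb E_*\sum_{|v|=k}\mathrm{Cov}(\theta_o,\theta_v\mid\mathcal Y_l)=\mathbb E_*\Big[(\theta_o-\bar\nu_l)\sum_{|v|=k}\theta_v\Big].
$$
Martingale convergence gives $\chi_{k,l}\to\chi_{k,\infty}$. By the Cauchy–Schwarz inequality,
$$|\chi_{k,l}-\chi_{k,l'}|\le C_k\sqrt{\Gamma_l}\qquad(k\le l\le l'\le\infty), \tag{9}$$
where $C_k$ depends only on $k,\kappa,d$.

For finite indices, $M_k$, $M'_k$ and $\chi_{k,l}$ are continuous on $\mathcal K$. Indeed, for each finite tree and response pattern they are built from integrals of continuous functions and ratios with positive denominators. The tree probabilities are continuous in $(a,b)$, and the generation sizes have uniformly bounded second moments.

**Step 1: two inequalities.** We first show that
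$$M_l-M'_k\le\kappa\chi_{k,l}\qquad(1\le k\le l\le\infty). \tag{10}$$
It suffices to treat finite $l$. Given $\mathcal Y_l$, regard $\bar\omega_k$ as a function of $(\theta_v:|v|=k)$. Its derivative in $\theta_v$ is a conditional covariance of $\theta_o$ with $\partial_z\log\psi_{uv}(\theta_u,\theta_v)$, where $u$ is the parent of $v$. By (7), this derivative is at most $\kappa$. So $\kappa\sum_{|v|=k}\theta_v-\bar\omega_k$ is nondecreasing, and the FKG inequality yields
$$\mathrm{Var}(\bar\omega_k\mid\mathcal Y_l)=\mathrm{Cov}(\theta_o,\bar\omega_k\mid\mathcal Y_l)\le\kappa\sum_{|v|=k}\mathrm{Cov}(\theta_o,\theta_v\mid\mathcal Y_l).$$
Taking expectations proves (10).

Next, with $K=d/(4\delta^2)$,
$$\chi_{l,l}\le K\chi_{k,l}\,\chi_{l-k-1,\,l-k-1}\qquad(k<l<\infty). \tag{11}$$
To see this, truncate $T$ at generation $l$. For each $v$ with $|v|=l$, apply Lemma 3 to the edge $uu'$ between generations $k$ and $k+1$ on the path from $o$ to $v$. Neither factor in the bound involves the response on $uu'$.

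The subtrees rooted at the children of $u$ form a Poisson process of total intensity at most $d$. For a Poisson process $\eta$ with intensity $\Lambda$, the Mecke formula (Last and Penrose, 2017, Theorem 4.1) gives
$$\mathbb E\sum_{x\in\eta}f(\eta\setminus\{x\})g(x)=\mathbb Ef(\eta)\int g\,d\Lambda$$
for nonnegative $f,g$. Apply this to the sum over $u'$, and then sum over $u$, to obtain (11).

**Step 2: summability at regular points.** We claim that a regular point with $ab>0$ satisfies
$$\sum_{k\ge0}\chi_{k,\infty}\le S:=\kappa^2\frac{(a+b)^2}{ab}. \tag{12}$$
Consider an auxiliary design with $\lceil bN\rceil$ individuals, $\lceil aN\rceil$ items and sampling probability $1/N$. Draw the parameters independently from $F$ and $G$. Let $o$ be a fixed individual or a fixed item, and let $\mathbb E_*$ again sum the two cases. By exchangeability and Lemma 2(iii),
$$\limsup_{N\to\infty}\ \mathbb E_*\sum_v\mathrm{Cov}(\theta_o,\theta_v\mid\mathcal D)\le S. \tag{13}$$

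The vertices at distance $k$ from $o$ contribute
$$\mathbb E_*\Big[\{\theta_o-\mathbb E(\theta_o\mid\mathcal D)\}\sum_{\mathrm{dist}(o,v)=k}\theta_v\Big]. \tag{14}$$
Fix $l>k$. The field $\sigma(\mathcal D)$ contains the field generated by $X$ and the responses in $B_l(o)$. It is contained in the field generated by $\mathcal D$ and the parameters at distance at least $l$. When $B_l(o)$ is a tree, the conditional means of $\theta_o$ for these two fields are $\bar\nu_l$ and $\bar\omega_l$.

By Lemma 1, replacing $\mathbb E(\theta_o\mid\mathcal D)$ with the first of these means makes a mean squared error of at most $\Gamma_l+o(1)$. Therefore (14) is within $C_k\sqrt{\Gamma_l}+o(1)$ of $\chi_{k,l}$. Letting $l\to\infty$ and using regularity shows that (14) tends to $\chi_{k,\infty}$. All terms in (13) are nonnegative, so (12) follows.

If $ab=0$, then $T$ has no second generation. In that case $\Gamma_k=\chi_{k,\infty}=0$ for $k\ge2$, and the point is regular.

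**Step 3: geometric decay near a regular point.** At a regular point, Step 2 provides $k_0$ with $K\chi_{k_0,\infty}<1/4$. Choose $l_0>k_0$ such that
$$K\big(\chi_{k_0,l_0}+C_{k_0}\sqrt{\Gamma_{l_0}}\big)<1/2 .$$
By continuity, this inequality holds on a neighbourhood of the point. There, (9) gives $K\chi_{k_0,l}\le1/2$ for every $l\ge l_0$. By (11),
$$\chi_{l,l}\le\tfrac12\chi_{l-k_0-1,\,l-k_0-1}\qquad(l\ge l_0).$$
Also $\chi_{l,l}\le2\kappa^2d^l$ for every $l$. By (10), $\Gamma_l$ therefore decays geometrically, uniformly on the neighbourhood. In particular, the regular points form an open set.

**Step 4: every point is regular.** Fix $(a,b,F,G)$ with $ab>0$, and consider the points $(sa,sb,F,G)$ for $s\in[0,1]$. The point $s=0$ is regular. Let $s_*$ be the largest number in $[0,1]$ such that all $s<s_*$ are regular. Step 3 gives $s_*>0$.

The constant $S$ in (12) is the same for every $s>0$. Since $M_\infty-M'_k$ decreases in $k$, (10) and (12) imply
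$$M_\infty(s)-M'_k(s)\le\kappa S/k\qquad(0<s<s_*).$$
The tree at $s$ is obtained from the tree at $s_*$ by deleting edges independently. Discarding data cannot reduce the Bayes risk, so $M_\infty(s_*)\le M_\infty(s)$. Letting $s\uparrow s_*$ and using the continuity of $M'_k$, we get
$$M_\infty(s_*)-M'_k(s_*)\le\kappa S/k .$$
Thus $s_*$ is regular, and Step 3 forces $s_*=1$.

**Step 5: conclusion.** Finitely many of the neighbourhoods in Step 3 cover $\mathcal K$. Hence $\Gamma_k\le C\rho^k$ on $\mathcal K$ for some $\rho<1$. Also $0\le M_k-M_\infty\le\Gamma_k$.

Let $f$ be 1-Lipschitz. By Lemma 2(ii), both $\bar\omega_k+\omega_k(f)$ and $\bar\omega_k-\omega_k(f)$ are nondecreasing in the parameters of generation $k$. Their covariance given $\mathcal Y_k$ is therefore nonnegative, which gives
$$\mathbb E_*\{\omega_k(f)-\nu_k(f)\}^2\le\Gamma_k .$$
Convolve $\omega_k$ and $\nu_k$ with the uniform law on $[-h/2,h/2]$. This changes their $W_1$ distance by at most $h$. Each value of a smoothed distribution function is the integral of a $1/h$-Lipschitz function. Since $W_1$ is the $L^1$ distance between distribution functions,
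$$\mathbb E_*W_1(\omega_k,\nu_k)\le2h+2(2\kappa+h)\sqrt{\Gamma_k}/h .$$
Take $h=\rho^{k/4}$ and replace $\rho$ by $\rho^{1/4}$. ∎

### 4.3 Approximation of the oracle posterior

From now on $\theta\in\Theta_\kappa$ is fixed, $F=F_\theta$ and $G=G_\theta$. We write $\nu_v^k$ for the output of (3) with these distributions. The coordinates of $\vartheta$ are dependent, so Proposition 1 does not apply directly to $\Pi_v$. The next lemma bridges this gap.

**Lemma 4.** *Under Condition 2, for every $k\ge1$,*
$$\sum_v\lambda_v\,\mathbb E_QW_1(\Pi_v,\nu_v^k)\le C\rho^k+C^{k+1}n^{-1/6}.$$

*Proof.* Draw independent variables $\xi_v\sim\pi_v$. On each side, arrange the entries of $\theta$ in the same order as those of $\xi$, breaking ties uniformly at random. The result is a uniform rearrangement, which we take as $\vartheta$.

The average $r^{-1}\sum_{i\le r}|\xi_i-\vartheta_i|$ is the $L^1$ distance between the distribution function of $F$ and that of a sample of size $r$ from $F$. Its mean is at most $\kappa/\sqrt r$. The items are treated in the same way. By exchangeability,
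$$\mathbb E|\xi_v-\vartheta_v|\le\kappa n^{-1/2}\quad\text{for every }v. \tag{15}$$

Draw $X$ independently of $(\xi,\vartheta)$. Under $Q$, generate the responses from $\vartheta$. Under a second law $P$, generate them from $\xi$. The relative entropy between Bernoulli laws with logits $x$ and $y$ is at most $(x-y)^2/8$. Hence (15) gives
$$\mathrm{KL}(Q\|P)\le\kappa^2\,rtp\,n^{-1/2}. \tag{16}$$
Neither (15) nor (16) uses Condition 2. Under that condition, $rtp\le dn$.

Let $\omega_v^k$ be the conditional law under $P$ of $\xi_v$, given $\mathcal D$ and the $\xi_u$ at distance at least $k$ from $v$. Put $H=\lceil n^{1/6}\rceil$, and call $v$ *ordinary* if $|B_{2k}(v)|\le H$. By Lemma 1, a given vertex fails to be ordinary with probability at most $C^{k+1}/H$. A greedy colouring, depending only on $X$, splits the ordinary vertices into $H$ classes so that vertices in the same class are more than $2k$ apart.

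For a class $U$, let $\mathcal G_U$ be generated by $\mathcal D$ and the $\xi_u$ at distance at least $k$ from every vertex of $U$. Under $P$ and given $\mathcal G_U$, the variables $(\xi_v:v\in U)$ are independent with laws $\omega_v^k$, by the Markov property. For $v\in U$, let $\sigma_v$ be the law of $\xi_v$ given $\mathcal G_U$ under $Q$.

Relative entropy with respect to a product law is at least the sum of the marginal relative entropies. Together with the chain rule, this yields
$$\mathbb E_Q\sum_{v\in U}\mathrm{KL}(\sigma_v\|\omega_v^k)\le\mathrm{KL}(Q\|P). \tag{17}$$
Sum over the $H$ classes and use $\lambda_v\le1/n$. The Pinsker and Cauchy–Schwarz inequalities then give
$$\mathbb E_Q\sum_{v\text{ ordinary}}\lambda_vW_1(\sigma_v,\omega_v^k)\le CH^{1/2}n^{-1/4}\le Cn^{-1/6}.$$

For ordinary $v$, the law of $\xi_v$ given $\mathcal D$ under $Q$ is $\mathbb E_Q(\sigma_v\mid\mathcal D)$. By (15), its expected $W_1$ distance from $\Pi_v$ is at most $\kappa n^{-1/2}$. Since $\nu_v^k$ is a function of $\mathcal D$ and $W_1$ is convex,
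$$\sum_v\lambda_v\,\mathbb E_QW_1(\Pi_v,\nu_v^k)\le\sum_v\lambda_v\,\mathbb E_QW_1(\omega_v^k,\nu_v^k)+C^{k+1}n^{-1/6}.$$

Finally, $W_1(\omega_v^k,\nu_v^k)$ is a bounded function of $B_k(v)$, its responses and its variables $\xi_u$. By (15) and Lemma 1, the responses in this ball under $P$ and $Q$ can be coupled to agree except with probability $C^{k+1}n^{-1/2}$. Under $P$, Lemma 1 couples the ball to the tree. Proposition 1 completes the proof. ∎

### 4.4 Estimation of the parameter distributions

Let $\Omega=\{z\in\mathbb C:|\mathrm{Re}\,z|<6\kappa+1,\ |\mathrm{Im}\,z|<1\}$. For distributions on $[-6\kappa,6\kappa]$, put
$$\|F-F'\|_\Omega=\sup\{|F(f)-F'(f)|:\ f\text{ analytic on }\Omega,\ |f|\le1\}.$$
The function $\mu$ is analytic and bounded by one on the strip $|\mathrm{Im}\,z|<1$, because $e^{-z}$ has positive real part there.

**Lemma 5.** *For any $r,t,p$, run Steps 1 and 2 of Section 2.1 with any $m\in[n]$. With probability at least $1-4m^5e^{2m}/N_m$,*
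$$\|\hat F-F\|_\Omega+\|\hat G-G\|_\Omega\le Ce^{-c_1m},\qquad W_1(\hat F,F)+W_1(\hat G,G)\le C/m .$$
*The constants $C,c_1>0$ depend only on $\kappa$.*

*Proof.* Define
$$g_1(x)=\int\mu(x-z)\,G(dz),\qquad g_2(z)=\int\mu(x-z)\,F(dx).$$
The laws $A_1=(g_1)_\#F$ and $A_2=(g_2)_\#G$ are supported in $I$. Let $\tau_{s,j}$ be the $j$th moment of $A_s$.

*Moments.* Given $d_i\ge j$, the mean of $\binom{y_i}{j}/\binom{d_i}{j}$ is the average of $\prod_{l\in U}\mu(\alpha_i-\beta_l)$ over all sets $U$ of $j$ items. Comparison with sampling with replacement shows that this is within $j^2/t$ of $g_1(\alpha_i)^j$.

The contributions of different individuals to the sum in $\hat\tau_{1,j}$ are independent and lie in $[0,1]$. Each is nonzero with probability at most $q_{1,j}$. So $\mathrm{Var}(\hat\tau_{1,j})\le1/(rq_{1,j})$. The same argument applies to the items, and therefore $\mathbb E(\hat\tau_{s,j}-\tau_{s,j})^2\le2m^4/N_m$ for $j\le m$. By Markov's inequality, all $2m$ errors are at most $e^{-m}$ with the stated probability. We work on this event.

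Rounding $A_s$ to the grid changes each of its first $m$ moments by at most $me^{-m}$. Hence the first $m$ moments of $\hat A_s$ and $A_s$ differ by at most $(m+2)e^{-m}$.

*Polynomial approximation.* The inverses $\varphi_s=g_s^{-1}$ map $I$ into $[-3\kappa,3\kappa]$, where $|g_s'|\ge\mu'(4\kappa)$. Each $g_s$ is analytic and bounded by one on the strip. By the inverse function theorem, $\varphi_s$ extends analytically to a complex neighbourhood $\Omega'$ of $I$ and maps it into $\Omega$. The neighbourhood can be chosen to depend only on $\kappa$.

We use three classical facts (DeVore and Lorentz, 1993).

- A function analytic and bounded by one on $\Omega'$ is within $Ce^{-cl}$ on $I$ of a polynomial of degree $l$.
- A 1-Lipschitz function on $I$ is within $C/(l+1)$ of such a polynomial.
- If a polynomial of degree $l$ is bounded by one on $I$, the absolute values of its coefficients sum to at most $e^{Cl}$.

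Take $l$ to be the integer part of a small multiple of $m$. The moment bounds then give
$$|\hat A_s(f)-A_s(f)|\le\eta:=Ce^{-cm},\qquad W_1(\hat A_s,A_s)\le C/m, \tag{18}$$
where $f$ is any function analytic and bounded by one on $\Omega'$. We may assume $\eta\ge e^{-m}$.

*The convex problem.* The gradient of $\mathcal L$ at $(\varphi_1,\varphi_2)$ in $L^2(\hat A_1)\times L^2(\hat A_2)$ has first component
$$\int\mu\{\varphi_1(x)-\varphi_2(y)\}\,\hat A_2(dy)-x=\int\mu\{\varphi_1(x)-\varphi_2(y)\}\,(\hat A_2-A_2)(dy).$$
By (18), this is bounded by $\eta$ in absolute value, and so is the second component. Put $e_s=\hat f_s-\varphi_s$, so that $|e_s|\le6\kappa$. Since $(\varphi_1,\varphi_2)$ is feasible, Taylor's formula gives
$$
e^{-m}\ge\mathcal L(\hat f_1,\hat f_2)-\mathcal L(\varphi_1,\varphi_2)\ge-12\kappa\eta+\frac{\mu'(6\kappa)}2\iint\{e_1(x)-e_2(y)\}^2\,\hat A_1(dx)\hat A_2(dy).
$$
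With $\bar e=\hat A_2(e_2)$, the double integral equals $\sum_s\int(e_s-\bar e)^2\,d\hat A_s$. This sum is therefore at most $C\eta$.

Condition 1 gives $A_2(\varphi_2)=0$, so $|\hat c-\bar e|=|\hat A_2(\varphi_2)|\le C\eta$. It follows that
$$W_1\{\hat F,(\varphi_1)_\#\hat A_1\}+W_1\{\hat G,(\varphi_2)_\#\hat A_2\}\le C\sqrt\eta .$$
Now $F=(\varphi_1)_\#A_1$ and $G=(\varphi_2)_\#A_2$. A function $f$ in the definition of $\|\cdot\|_\Omega$ is 1-Lipschitz on $[-6\kappa,6\kappa]$ by Cauchy's estimate, and $f\circ\varphi_s$ is analytic on $\Omega'$. Also, $\varphi_s$ is $C$-Lipschitz on $I$. Both assertions follow from (18). ∎

**Lemma 6.** *Put $\varepsilon=\|\hat F-F\|_\Omega+\|\hat G-G\|_\Omega$ and $\varepsilon'=W_1(\hat F,F)+W_1(\hat G,G)$. If $B_k(o)$ is a tree, then*
$$|\hat\theta_o-\bar\nu_o^k|\le\varepsilon\,\Xi_o,\qquad W_1(\hat\nu_o,\nu_o^k)\le\varepsilon\,\Xi_o+C^{d_o+1}\varepsilon',$$
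*where $\Xi_o=C^{k+1}\sum_{v\in B_k(o)}C^{d_v}$ and $C$ depends only on $\kappa$.*

*Proof.* Each message in (3) is either the constant one or a mixture of functions $\mu\{\pm(\cdot-x)\}$ with $|x|\le6\kappa$. It is therefore analytic and bounded by one on $\Omega$. On $[-6\kappa,6\kappa]$ it is 1-Lipschitz and at least $\delta_1=\mu(-12\kappa)$.

Let $\hat h$ denote the messages for $(\hat F,\hat G)$. Let $E^l_{u\to v}$ be the supremum of $|\log(\hat h^l_{u\to v}/h^l_{u\to v})|$ on $[-6\kappa,6\kappa]$. Changing $\pi_u$ alone changes the numerator and the denominator in (3) by at most $\varepsilon$, and both are at least $\delta_1^{d_u}$. Changing the incoming messages as well, we obtain
$$E^{l+1}_{u\to v}\le2\varepsilon\delta_1^{-d_u}+2\sum_{w\sim u,\,w\ne v}E^l_{w\to u},\qquad E^0_{u\to v}=0 .$$
Iteration gives $\sum_{u\sim o}E^k_{u\to o}\le2^k\varepsilon\sum_{v\in B_k(o)}\delta_1^{-d_v}$. Changing the messages alters the output at $o$ by at most twice this amount in total variation.

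It remains to change $\pi_o$. The normalising integral is at least $\delta_1^{d_o}$. For the mean, the integrand $x\prod_u h^k_{u\to o}(x)$ is analytic and bounded by $C$ on $\Omega$, so the change is at most $C^{d_o+1}\varepsilon$. For a 1-Lipschitz $f$ with $f(0)=0$, the integrand $f\prod_u h^k_{u\to o}$ is $C(1+d_o)$-Lipschitz, so the change is at most $C^{d_o+1}\varepsilon'$. ∎

### 4.5 Proof of Theorem 1

#### 4.5.1 The lower bound

Let $L$ be the odd number in $\{J+1,J+2\}$. Put $w=\mu(\kappa/2)-\mu(-\kappa/2)$ and $x_l=\mu(-\kappa/2)+lw/L$ for $0\le l\le L$. Let $F_0$ give mass $2^{1-L}\binom Ll$ to $\mu^{-1}(x_l)$ for each even $l$, and let $F_1$ do the same for each odd $l$.

An $L$th finite difference vanishes on polynomials of degree below $L$. So $\mu_\#F_0$ and $\mu_\#F_1$ have the same first $J$ moments. As $L$ is odd, the $L$th derivative of $\mu^{-1}$ is $(L-1)!\{x^{-L}+(1-x)^{-L}\}\ge(L-1)!$. The mean value theorem for finite differences gives
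$$\Delta:=|\bar F_0-\bar F_1|\ge2^{1-L}(w/L)^L(L-1)!\ge L^{-1}\{w/(2e)\}^L. \tag{19}$$

By the definition of $J$, at least one of the following cases holds. In each we define priors $\Lambda_0,\Lambda_1$ on $\Theta_\kappa$.

- If $rq_{1,J+1}<1/2$, then under $\Lambda_s$ the abilities are independent with law $F_s$, and $\beta=0$. Let $\mathcal E$ be the event that every individual has degree at most $J$.
- If $tq_{2,J+1}<1/2$, draw $\zeta_1,\dots,\zeta_t$ independently from $F_s$, with average $\bar\zeta$. Put $\alpha_i=\bar\zeta$ and $\beta_j=\bar\zeta-\zeta_j$. Let $\mathcal E$ be the event that every item has degree at most $J$.

In both cases $\mathbb P(\mathcal E)\ge1/2$, and $\alpha_i$ has prior mean $\bar F_s$. Given a graph in $\mathcal E$, the probability of a response pattern is a product of integrals of polynomials of degree at most $J$ against $\mu_\#F_s$. It is thus the same under both priors.

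Let $\alpha_i^{(s)}$ be the posterior mean of $\alpha_i$ under $\Lambda_s$. Its conditional mean given $X$ is $\bar F_s$. On $\mathcal E$, Jensen's inequality under the common law of the responses gives
$$\mathbb E\{(\alpha_i^{(0)}-\alpha_i^{(1)})^2\mid X\}\ge\Delta^2 .$$

The Bayes rule for $\Lambda_s$ is equivariant, so its risk is at least $R^*(\theta)$ at every $\theta$. The maximum regret of any estimator $\tilde\theta$ is therefore at least its excess Bayes risk under $\Lambda_s$. This excess is at least $r^{-1}\sum_i\mathbb E_{\Lambda_s}(\tilde\alpha_i-\alpha_i^{(s)})^2$. Averaging over $s$ and restricting to $\mathcal E$, we get
$$
\sup_\theta\{R(\tilde\theta,\theta)-R^*(\theta)\}\ge\frac1{4r}\sum_i\mathbb E\{1_{\mathcal E}(\alpha_i^{(0)}-\alpha_i^{(1)})^2\}\ge\frac{\Delta^2}8 .
$$
Part (i) follows from (19). ∎

#### 4.5.2 The upper bound

The loss of $\hat\theta$ is bounded, so we may assume that $J$ is large. By Lemma 1, $\mathbb E\,\Xi_v\le C_2^{k+1}$ for a constant $C_2>1$. Lemma 5 applies to every rearrangement of $\theta$ with the same $F$ and $G$, so it also holds under $Q$. Lemmas 1, 4, 5 and 6 give
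$$
\sum_v\lambda_v\,\mathbb E_Q|\hat\theta_v-\bar\Pi_v|\le C\rho^k+CC_2^{k}e^{-c_1m}+C^{k+1}n^{-1/6}+\frac{Cm^5e^{2m}}{N_m}. \tag{20}
$$
Choose $0<c_0\le c_1/(4\log C_2)$. The first two terms are then at most $Ce^{-cJ}$. By (6), the last two are at most $Ce^{-J}$. Since $|\hat\theta_v-\bar\Pi_v|\le7\kappa$, the regret bound follows from (2).

The grid has $O(e^m)$ points. The linear programmes take $e^{O(m)}$ operations. So does solving the smooth convex problem to accuracy $e^{-m}$ by projected gradient descent. Each round of (3) takes $e^{O(m)}$ operations per vertex and per edge, if the product of the incoming messages is formed once at each vertex. The expected number of edges is at most $dn$, and $ke^{O(m)}=n^{o(1)}$ by (6). This proves part (ii). ∎

### 4.6 Proof of Theorem 2

Necessity follows from Theorem 1(i). For sufficiency, let $J\to\infty$. By passing to subsequences, we may assume that each of $a$ and $b$ is bounded or tends to infinity. If both are bounded, Theorem 1(ii) applies. All limits in the remaining cases are uniform over $\theta\in\Theta_\kappa$.

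We have $n\ge J\to\infty$. For fixed $j$, we also have $rq_{1,j}\to\infty$. This follows from (6) if $a$ is bounded, and from $q_{1,j}\to1$ if $a\to\infty$. The same holds for the items, so $N_j\to\infty$. Run Steps 1 and 2 with $m\to\infty$ so slowly that $m^5e^{2m}/N_m\to0$. By Lemma 5, $W_1(\hat F,F)+W_1(\hat G,G)\to0$ in probability.

Suppose that $b\to\infty$. For an item $v$, let $\tilde\theta_v$ minimise
$$\Big|\int\mu(x-z)\,\hat F(dx)-\frac{y_v}{\max\{d_v,1\}}\Big|\quad\text{over }z\in[-\kappa,\kappa].$$
Given $\vartheta$, the counts $y_v$ and $d_v$ have means $b\,g_2(\vartheta_v)$ and $b$, and variances at most $b$. The integral converges uniformly to $g_2(z)$ in probability, and its slope is bounded away from zero. Hence $\mathbb E_Q(\tilde\theta_v-\vartheta_v)^2\to0$, and the items contribute $o(1)$ to (2). If also $a\to\infty$, the same construction for the individuals finishes the proof.

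Suppose instead that $a$ is bounded. Use the coupling in the proof of Lemma 4, and let $\mathcal G$ be generated by $\mathcal D$ and the item variables $\xi_v$. Under $P$ and given $\mathcal G$, the variables $\xi_1,\dots,\xi_r$ are independent with laws
$$\omega_i^1(dx)\propto F(dx)\prod_{v\sim i}\psi_{iv}(x,\xi_v).$$
Let $\sigma_i$ be the law of $\xi_i$ given $\mathcal G$ under $Q$. The argument for (17), together with (16), gives
$$\frac1r\sum_i\mathbb E_Q\mathrm{KL}(\sigma_i\|\omega_i^1)\le\kappa^2an^{-1/2}\to0. \tag{21}$$

Define $\tilde\nu_i(dx)\propto\hat F(dx)\prod_{v\sim i}\psi_{iv}(x,\tilde\theta_v)$, and let $\tilde\theta_i$ be its mean. As in Lemma 6,
$$W_1(\tilde\nu_i,\omega_i^1)\le C^{d_i+1}\Big\{W_1(\hat F,F)+\sum_{v\sim i}\Big(\Big|\frac{y_v}{d_v}-g_2(\vartheta_v)\Big|+|\vartheta_v-\xi_v|\Big)\Big\}.$$
Conditioning on the edge $iv$ changes each of $y_v$ and $d_v$ by at most one. The sum therefore has mean $a\cdot o(1)$. Since $d_i$ is tight and the left side is bounded, $\mathbb E_QW_1(\tilde\nu_i,\omega_i^1)\to0$.

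The law $\tilde\nu_i$ depends only on $\mathcal D$. Hence (15), (21), Pinsker's inequality and the convexity of $W_1$ give $r^{-1}\sum_i\mathbb E_QW_1(\Pi_i,\tilde\nu_i)\to0$. By (2), the regret of $\tilde\theta$ tends to zero. The case $a\to\infty$ with $b$ bounded is symmetric. ∎

### 4.7 Proof of Theorem 3

We have $R^*(\theta)=\sum_v\lambda_v\mathbb E_Q(\vartheta_v-\bar\Pi_v)^2$. Replace $\bar\Pi_v$ by $\bar\nu_v^k$ using Lemma 4, and $\vartheta_v$ by $\xi_v$ using (15). Then replace $Q$ by $P$ and the ball by the tree, as at the end of the proof of Lemma 4. All variables are bounded, so
$$|R^*(\theta)-M_k|\le C\rho^k+C^{k+1}n^{-1/6}\qquad(k\ge1).$$
Taking $k$ to be a small multiple of $\log n$ and using Proposition 1 proves (4).

Now return to the values of $k$ and $m$ in Section 2.1. The sum $\sum_v\lambda_vW_1(\hat\nu_v,\Pi_v)$ is invariant under relabelling, so it has the same mean under $\mathbb P_\theta$ and $Q$. Repeat the derivation of (20) with the second bound in Lemma 6. The only new term is at most $Cm^{-1}\max_v\mathbb E\,C^{d_v+1}\le C/J$. This gives the first inequality in (5).

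The interval between the two quantiles has $\hat\nu_i$-mass at least $1-\gamma$. An optimal coupling and Markov's inequality give
$$\Pi_i(\hat I_i)\ge1-\gamma-J^{1/2}W_1(\hat\nu_i,\Pi_i).$$
By equivariance, $r^{-1}\sum_i\mathbb P_\theta(\alpha_i\in\hat I_i)=r^{-1}\sum_i\mathbb E_Q\Pi_i(\hat I_i)$. The second inequality in (5) follows. The proof for the items is the same. ∎
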